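# On the Order of Bellman Closedness in Offline Reinforcement Learning: Error Floors and the Price of Data Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Bellman closedness offline reinforcement learning (RL) needs in order to compete with every policy that the data support. Actor-critic guarantees for general value classes assume closedness under policies built from arbitrarily many critics. With $T$ critics and $A$ actions, they contain an "optimization error" of order $\sqrt{\ln A/T}$. We assume closedness only for policies that consult at most $T$ critics, and we determine the error that the best algorithm still incurs with unlimited data. Let the horizon be fixed, let $A$ exceed a fixed polynomial in $T$, and let $\ln A\le T$. We show that (i) under the data diversity of Nguyen-Tang and Arora this error is $\Theta(\sqrt{\ln A/T})$, so the optimization error is an information-theoretic limit, and (ii) under the Bellman residual ratio or single-policy concentrability it is $\Theta(\ln A/T)$. No finite amount of closedness therefore suffices, and data diversity needs quadratically more of it than these two older notions. We also find the sharp rate for two actions and two stages, where the usual optimization error can be beaten.

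## 1. Introduction

An offline RL agent has to choose a policy from recorded episodes alone. Those episodes may say nothing about an optimal policy. The accepted goal is therefore to do as well as *every* comparator policy that the data support. With value function approximation, guarantees of this kind rest on two conditions: a coverage condition on the data and a closedness condition on the value class.

The coverage condition has been weakened several times. Single-policy concentrability bounds a density ratio (Rashidinejad et al., 2021). The Bellman residual ratio compares only mean squared Bellman errors (Xie et al., 2021). The *data diversity* of Nguyen-Tang and Arora (2023), like the transfer coefficient of Song et al. (2022), controls only the *average* error under the comparator. Errors of opposite sign may then cancel across states.

The closedness condition asks that the Bellman backup of a critic, that is, of a member of the value class, be a critic again. Its strength depends on the policies for which it is required. For linear classes, closedness under the optimality operator is enough (Golowich and Moitra, 2024). For a general finite class, closedness under all greedy policies is enough if the comparator is a covered optimal policy (Xie et al., 2021). For general classes and general comparators, the General Restricted Bellman Closedness of Nguyen-Tang and Arora, which extends a condition of Zanette et al. (2021), asks for much more. It covers the softmax of every sum of $T$ critics, for every $T$.

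The number $T$ plays two roles in their work. It counts actor updates, and so it produces the optimization error $\zeta_{opt}\asymp H\sqrt{\ln A/T}$ in their three main theorems, where $H$ is the horizon. It also measures how much closedness the proofs use, since $T$ updates only produce policies built from $T$ critics. This suggests a question.

> Suppose that closedness holds only for policies built from $T$ critics. Can a better algorithm, with unlimited time and data, remove $\zeta_{opt}$?

We call this assumption *closedness of order $T$*. We call the error that survives as the number of episodes grows the *error floor*. Our answer has three parts, summarized in Table 1.

**(I)** Under data diversity and with enough actions, no algorithm improves on $\sqrt{\ln A/T}$ by more than a constant factor. This holds even if closedness is granted for every function of $T$ critics, softmax or otherwise.

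**(II)** Under the Bellman residual ratio, the floor drops to $\ln A/T$. This is optimal even when the comparator is the behavior policy itself.

**(III)** With two actions and two stages, the floor under data diversity is $1/T$ if the additive slack $\epsilon$ in the definition of diversity is zero. It rises to $1/\sqrt{T\ln(1/\epsilon)}$ when $\epsilon$ is only polynomially small.

| Result | Coverage | Regime | Error floor |
|---|---|---|---|
| Xie et al. (2021) | residual ratio | any $A$ | $O(\sqrt{\ln A/T})$ |
| Nguyen-Tang and Arora (2023) | data diversity | any $A$, $\epsilon=0$ | $O(\sqrt{\ln A/T})$ |
| **Theorem 1** | data diversity | $A\ge 100\ell^4$ | $\Omega(\sqrt{\ln A/T})$ |
| **Theorem 2** | residual ratio or concentrability | $A\ge100(T+1)^4$ | $\Theta(\ln A/T)$ |
| **Theorem 3** | data diversity | $A=H=2$, $\epsilon\le(2T)^{-4}$ | $\Theta(1/\sqrt{T\ell})$ |

*Table 1. Error floors under closedness of order $T$, for a fixed horizon $H\ge2$, bounded coverage coefficients, classes with logarithmic metric entropy, and $\ln A\le T$. Here $\ell=\min\{T+1,\lceil\ln(1/\epsilon)\rceil\}$.*

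**Overview of Techniques.** In our hard instances, a state lists the opinions of $N$ critics about each action, and one unknown critic is correct. We build two state distributions that look the same to any $T+1$ critics, although the best action for the *average* critic is worth more under one of them. The first property gives closedness. Symmetry among the critics gives data diversity.

The construction starts from moment-matching priors (Lepski et al., 1999; Cai and Low, 2011) and from the argument of Nisan and Szegedy (1994) for the OR function. These give an exponentially accurate match. Closedness needs an exact one, which we obtain from the polarization identity at a cost that does not depend on the number of actions. Corrections of this general kind appear in Razborov and Sherstov (2010) and Bun and Thaler (2017).

For the upper bounds, minimax duality replaces the actor by a policy built from independently sampled critics. The faster rate in (II) comes from aggregating them with a risk aversion that grows from stage to stage. The rate in (III) comes from a policy that lies in the affine hull of the order-$T$ policies.

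## 2. Background and problem formulation

### 2.1 Episodic Markov decision process

An MDP $M$ has horizon $H$, finite state sets $\mathcal S_h$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, transitions $P_h$ and mean rewards $r_h$. The first state has a known distribution. Each realized reward, and the total reward of each episode, lies in $[-1,1]$.

We write $Q^\pi_{h,M}$ and $V^\pi_{h,M}$ for the value functions of a policy $\pi$, and $V^\pi_M$ for its expected return. A *rule* $\sigma$ maps the states of one stage to distributions over actions. We put
$$f(s,\sigma)=\sum_a\sigma(a|s)f(s,a),\qquad \mathbb T^\sigma_{h,M}f=r_h+P_hf(\cdot,\sigma).$$
The symbols $\lesssim$ and $\gtrsim$ hide universal positive constants.

### 2.2 Offline data generation

The dataset $\mathcal D$ has $K$ episodes. The $k$-th follows a behavior policy $\mu^k$, which may depend on the earlier episodes. We write $\mathbb E_\pi$ for expectation along $\pi$ in the true MDP, and $\mathbb E_\mu=\frac1K\sum_k\mathbb E_{\mu^k}$. The learner returns a possibly randomized policy $\hat\pi$, whose sub-optimality against a comparator $\pi$ is
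$$\mathrm{SubOpt}_\pi(\hat\pi)=V_M^\pi-V_M^{\hat\pi}.$$
Our lower bounds use independent episodes, and they allow $\hat\pi$ to depend on the history.

### 2.3 Policy and function classes

The learner is given classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[-1,1]$, with $\mathcal F_{H+1}=\{0\}$.

**Definition 1 (Order of a rule).** A rule $\sigma$ at stage $h$ has *order $T$* if there are $g_1,\dots,g_T\in\mathcal F_h$ and a map $\psi$ such that
$$\sigma(\cdot|s)=\psi\big(g_1(s,\cdot),\dots,g_T(s,\cdot)\big)\quad\text{for all }s\in\mathcal S_h.$$

Greedy rules have order one. The class $\Pi^{soft}(T)$ of Nguyen-Tang and Arora consists of the rules $\sigma(a|s)\propto\exp(\eta\sum_{j\le t}g_j(s,a))$ with $t\le T$ and $\eta\in[0,1]$. All of these have order $T$.

**Definition 2 (Closedness).** Let $\Pi=(\Pi_h)_h$ be classes of rules. The pair $(M,\mathcal F)$ is *closed under $\Pi$* if $\mathbb T^\sigma_{h,M}f\in\mathcal F_h$ for all $h$, $f\in\mathcal F_{h+1}$ and $\sigma\in\Pi_{h+1}$. For $h=H$ this means $r_H\in\mathcal F_H$. The pair is *closed of order $T$* if it is closed under all rules of order $T$.

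### 2.4 Effective size of the function class

Let $d_{\mathcal F}(\alpha)$ be the largest, over $h$, of the log-covering numbers of $\mathcal F_h$ at scale $\alpha$ in the supremum norm, with centers in $\mathcal F_h$. For a failure probability $\delta\in(0,1)$ and a large universal constant $c_0$, set
$$\beta=c_0\Big(T\,d_{\mathcal F}\big(\tfrac1{2KT}\big)+\ln\tfrac{2H}{\delta}\Big).$$

For $H=2$, we call $\mathcal F$ *small* if $|\mathcal F_2|\lesssim T^2+\ln A$ and $\mathcal F_1$ is isometric to a subset of $[-1,1]^2$ with the supremum norm. For small classes, $\beta/K\to0$ as $K\to\infty$, uniformly in the number of states.

## 3. Algorithms

All our upper bounds use one procedure, which takes a class of rules $\Pi$ as input. At stage $h$, write the temporal difference loss as
$$\hat L_\sigma(g,f)=\sum_{k=1}^K\big(g(s_h^k,a_h^k)-r_h^k-f(s_{h+1}^k,\sigma)\big)^2 .$$

**Algorithm 1 (Maximin over consistent MDPs).**

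1. Let $\mathcal M$ be the set of MDPs $M'$, on the same spaces and with the same initial distribution, such that $(M',\mathcal F)$ is closed under $\Pi$ and
$$\hat L_\sigma(\mathbb T^\sigma_{h,M'}f,f)\le\inf_{g\in\mathcal F_h}\hat L_\sigma(g,f)+\beta\quad\text{for all }h,\ f\in\mathcal F_{h+1},\ \sigma\in\Pi_{h+1}.$$
2. Return a mixture $\hat\pi$ of deterministic Markov policies that maximizes $\inf_{M'\in\mathcal M}V^{\hat\pi}_{M'}$. If $\mathcal M$ is empty, return any policy.

The test in step 1 is the version-space constraint of Xie et al. (2021). Step 2 is the model-based pessimism of Uehara and Sun (2022). Liu et al. (2026) also optimize against the models that are compatible with a confidence set of value functions. The procedure is not meant to be computationally efficient. We run it with three classes, each consisting of rules of order $T$. Below, $g_1,\dots,g_T$ range over $\mathcal F_h$.

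**Softmax rules, $\Pi^{sm}$.** These are $\sigma(a|s)\propto\exp(\eta\sum_jg_j(s,a))$ with $\eta=\sqrt{2\ln A/T}$. We use them only when $T\ge2\ln A$, in which case they lie in $\Pi^{soft}(T)$.

**Risk-averse rules, $\Pi^{ra}$.** With $\gamma_h=\frac{H+h}{2H}$, these are
$$\sigma(a|s)\propto\exp\Big(-\frac1{60H}\sum_{j=1}^Te^{-\gamma_hg_j(s,a)}\Big).$$
They penalize actions on which the critics disagree, as ensemble methods do in practice (An et al., 2021).

**Polynomial rules, $\Pi^{poly}$.** Let $A=2$, fix an integer $1\le m\le T$, and put $L=2e^{8m^2/T}$ and $\partial g(s)=\frac12(g(s,1)-g(s,0))$. The class contains the uniform rule and the rules
$$\sigma(1|s)=\frac12+\frac{\Phi(\partial g_1(s),\dots,\partial g_T(s))-1/2}{2L},$$
where $\Phi$ is the multi-affine polynomial of Lemma D.1.

## 4. Main results

### 4.1 Data diversity

We compare two coverage coefficients.

**Definition 3.** The *data diversity* $\mathcal C(\pi;\epsilon)$ of Nguyen-Tang and Arora (2023) is the least $C\ge0$ such that
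$$(\mathbb E_\pi g)^2\le C\,\mathbb E_\mu[g^2]+\epsilon\quad\text{for all }h\text{ and }g\in\mathcal F_h-\mathcal F_h .$$
The *Bellman residual ratio* $C_2(\pi)$ of Xie et al. (2021) is the least $C\ge0$ such that $\mathbb E_\pi[g^2]\le C\,\mathbb E_\mu[g^2]$ for all residuals $g=f_h-\mathbb T^\sigma_{h,M}f_{h+1}$. Here $f_h\in\mathcal F_h$, $f_{h+1}\in\mathcal F_{h+1}$, and $\sigma$ has order $T$.

The ratio $C_2(\pi)$ is at most the single-policy concentrability coefficient of $\pi$. Throughout, we write
$$\zeta_{stat}(\pi;\epsilon)=\sqrt{8\,\mathcal C(\pi;\epsilon)\beta/K+\epsilon},\qquad \ell=\min\{T+1,\lceil\ln(1/\epsilon)\rceil\},$$
with $\ell=T+1$ when $\epsilon=0$.

### 4.2 Offline learning guarantees and limits

We begin with the lower bound under data diversity.

**Theorem 1 (The optimization error is unavoidable).** *Let $T\ge1$, $\epsilon\in[0,1/2]$ and $A\ge100\ell^4$. There are a small class $\mathcal F$, a known behavior policy, and a finite family of MDPs with $H=2$, each closed of order $T$, with the following property. For every $K$ and every algorithm, some MDP in the family and some comparator $\pi$ with $\mathcal C(\pi;\epsilon)\le2$ satisfy*
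$$\mathbb E\,\mathrm{SubOpt}_\pi(\hat\pi)\gtrsim\min\Big\{1,\sqrt{\frac{\ln A}{T}}\Big\}.$$

**Theorem 2 (The floor under the residual ratio).**

*(a) Suppose that $(M,\mathcal F)$ is closed under $\Pi^{ra}$, and run Algorithm 1 with this class. With probability at least $1-\delta$, every comparator $\pi$ satisfies*
$$\mathrm{SubOpt}_\pi(\hat\pi)\lesssim\frac{H^2\ln A}{T}+H\sqrt{\frac{C_2(\pi)\beta}{K}} .$$

*(b) Let $T,K\ge1$ and $A\ge100(T+1)^4$. There are a small class $\mathcal F$ and a finite family of pairs $(M,\mu)$ with $H=2$, each $M$ closed of order $T$, with the following property. For every algorithm that is not told $\mu$, some pair satisfies*
$$\mathbb E\,\mathrm{SubOpt}_\mu(\hat\pi)\gtrsim\min\Big\{1,\frac{\ln A}{T}\Big\}.$$

**Theorem 3 (Two actions).** *Let $A=H=2$ and $T\ge1$.*

*(a) For every $\epsilon\in[0,1/2]$, the conclusion of Theorem 1 holds with the right-hand side $1/\sqrt{T\ell}$.*

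*(b) Suppose that $(M,\mathcal F)$ is closed under $\Pi^{poly}$ with parameter $m$, and run Algorithm 1 with this class. With probability at least $1-\delta$, for all $\pi$ and all $\epsilon\ge0$,*
$$\mathrm{SubOpt}_\pi(\hat\pi)\lesssim\frac1m+e^{8m^2/T}\,\zeta_{stat}(\pi;\epsilon).$$

The lower bounds extend to every $H\ge2$ by appending stages with no reward. The upper bound that matches Theorem 1 is in substance that of Nguyen-Tang and Arora. We restate and prove it because their assumption is phrased for all $T$ at once.

**Proposition 1.** *Let $T\ge2\ln A$, suppose that $(M,\mathcal F)$ is closed under $\Pi^{sm}$, and run Algorithm 1 with this class. With probability at least $1-\delta$, for all $\pi$ and all $\epsilon\ge0$,*
$$\mathrm{SubOpt}_\pi(\hat\pi)\le H\sqrt{2\ln A/T}+H\zeta_{stat}(\pi;\epsilon).$$

Here the slack enters through $\sqrt\epsilon$, as Definition 3 dictates, whereas their theorems display it linearly. We now draw three consequences.

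**(I) No finite order suffices.** The floors are positive for every $T$, even with two actions and $\epsilon=0$. The supremum over $T$ in General Restricted Bellman Closedness therefore cannot be truncated. Realizability on the data does not help. In all our hard instances, the $Q$-function of *every* policy agrees with a member of $\mathcal F$ on the support of the data.

**(II) Data diversity has a price.** Fix $H\ge2$, a small target error $\alpha$, and $A\ge\alpha^{-9}$. Competing with all policies of bounded $C_2(\pi)$ needs closedness of order $\Theta(\ln A/\alpha)$. Competing with all policies of bounded $\mathcal C(\pi;0)$ needs order $\Theta(\ln A/\alpha^2)$. In the first case, critics that fit the data agree where the comparator acts, and the learner can exploit that agreement. In the second case they agree only on average.

**(III) Few actions help, to an extent set by the slack.** Let $\epsilon\le(2T)^{-4}$ and take $m=\lfloor\sqrt{T\ell}/8\rfloor$ in Theorem 3(b). We may assume $m\ge1$, since otherwise the bound $O(1/\sqrt{T\ell})$ is trivial. Then
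$$e^{8m^2/T}\sqrt\epsilon\le\epsilon^{1/4}\le\frac1{2T}.$$
So the floor is $\Theta(1/\sqrt{T\ell})$. This shows that Theorem 1 needs some condition on $A$. The condition is mild when $\epsilon=1/\mathrm{poly}(K)$, the regime considered by Nguyen-Tang and Arora, because it then asks only for $A\ge\mathrm{polylog}(K)$.

### 4.3 Extended discussion

**Compared with earlier lower bounds.** Liu et al. (2026) show that closedness under the optimality operator does not give sample efficiency under partial coverage. That condition backs up each critic only under its own greedy rule, so it is implied by closedness of order one. Our lower bounds hold at every order, and they have matching upper bounds.

Golowich and Moitra (2024) prove a floor for *misspecified* linear classes. Their instance, like our first one, has two stages, an unobserved transition, and a comparator that averages out the uncertainty in the reward. Our classes are exactly closed. Viano et al. (2026) prove a lower bound for imitation learning when only the expert's value function is realizable. As they do, we replicate the first state in Theorem 2(b) so that the behavior policy cannot be memorized.

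**Compared with learning populations of parameters.** The transition from $1/T$ to $1/\sqrt{T\ln(1/\epsilon)}$ has the same form as the rate for learning a distribution of coin biases from $T$ tosses per coin (Tian et al., 2017; Vinayak et al., 2019). Lemma D.1 plays the role of the Bernstein coefficient bound in the latter paper.

**Limitations.** We do not determine the dependence on $H$, the floor for intermediate $A$, or the two-action floor for $H\ge3$. Theorems 2(a) and 3(b) use order-$T$ rules outside $\Pi^{soft}(T)$. We have not optimized the statistical terms.

## 5. Conclusion

We graded Bellman closedness by the number of critics that a policy may consult. With enough actions, the optimization error of offline actor-critic methods is the minimax error floor under data diversity, while the floor under the residual ratio is quadratically smaller. Data diversity admits more comparators, and competing with them requires a stronger assumption on the value class.

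## Appendix A. Preparation

Sections A.1–A.3 serve the upper bounds, and Sections A.4–A.5 serve the lower bounds. The classical facts (F1)–(F5) are stated in Appendix F.

### A.1 The confidence set

The first lemma is the usual least-squares concentration argument.

**Lemma A.1.** *Let $\Pi$ be one of the three classes of Section 3, and let $(M,\mathcal F)$ be closed under $\Pi$. With probability at least $1-\delta$, we have $M\in\mathcal M$ and*
$$\mathbb E_\mu\big[(\mathbb T^\sigma_{h,M'}f-\mathbb T^\sigma_{h,M}f)^2\big]\le8\beta/K$$
*for all $M'\in\mathcal M$, all $h$, all $f\in\mathcal F_{h+1}$ and all $\sigma\in\Pi_{h+1}$.*

*Proof.* Fix $h$, $g\in\mathcal F_h$, $f$ and $\sigma$, and put $\mathcal E=g-\mathbb T^\sigma_{h,M}f$, so that $|\mathcal E|\le2$. Episode $k$ contributes $Z_k=\mathcal E^2-2\mathcal E\xi_k$ to $\hat L_\sigma(g,f)-\hat L_\sigma(\mathbb T^\sigma_{h,M}f,f)$. Here $\mathcal E$ is evaluated at $(s_h^k,a_h^k)$, and $\xi_k$ is the regression noise.

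Given the past and $(s^k_h,a^k_h)$, the noise is centered and lies in an interval of length 4. By Hoeffding's lemma, the conditional mean of $e^{-Z_k/16}$ is at most $e^{-\mathcal E^2/32}\le1-\mathcal E^2/64$. Hence $\exp\sum_k(\mathbb E_{\mu^k}[\mathcal E^2]/64-Z_k/16)$ is a supermartingale. With probability at least $1-\delta'$,
$$K\,\mathbb E_\mu[\mathcal E^2]\le4\sum_kZ_k+64\ln(1/\delta').$$

Moving each of $g_1,\dots,g_T$ by at most $\alpha$ moves the corresponding rule by at most $2T\alpha$ in $\ell_1$, at every state. For the first two classes, this holds because the logits move by at most $T\alpha$. For the third, it holds because a multi-affine map $[-1,1]^T\to[0,1]$ has partial derivatives bounded by $1/2$.

So the triples $(g,f,\sigma)$ have a $1/K$-cover of log-size at most $(T+2)d_{\mathcal F}(\frac1{2KT})+1$. Passing to the cover changes both sides of the last display by $O(1)$. A union bound gives, for all $h,g,f,\sigma$,
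$$K\,\mathbb E_\mu[\mathcal E^2]\le4\big(\hat L_\sigma(g,f)-\hat L_\sigma(\mathbb T^\sigma_{h,M}f,f)\big)+4\beta .$$
The left side is nonnegative, so $M\in\mathcal M$. For $g=\mathbb T^\sigma_{h,M'}f$ with $M'\in\mathcal M$, the difference of losses is at most $\beta$. ∎

All proofs of upper bounds take place on this event, with the data fixed.

### A.2 Error decomposition

Let $q$ be a finitely supported distribution on $\mathcal M$. Let $M'\sim q$, and let $\sigma=(\sigma_h)_h$ be a random Markov policy independent of $M'$. We write $\mathbf E$ for expectation over $(M',\sigma)$. Put
$$X_h=Q^\sigma_{h,M'},\qquad Y_h(s)=X_h(s,\sigma_h),\qquad X_{H+1}=Y_{H+1}=0.$$
In terms of the true rewards and transitions,
$$X_h=r_h+P_hY_{h+1}+\mathcal E_h,\qquad \mathcal E_h=\mathbb T^{\sigma_{h+1}}_{h,M'}X_{h+1}-\mathbb T^{\sigma_{h+1}}_{h,M}X_{h+1}.\tag{1}$$

If the rules $\sigma_{h+1},\dots,\sigma_H$ lie in $\Pi$, then $X_h$ and $r_h+P_hY_{h+1}$ both lie in $\mathcal F_h$. In that case, Lemma A.1 and Definition 3 give
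$$|\mathbb E_\pi\mathcal E_h|\le\zeta_{stat}(\pi;\epsilon),\qquad\mathbb E_\pi|\mathcal E_h|\le\sqrt{8C_2(\pi)\beta/K}.\tag{2}$$

**Lemma A.2.** *Fix $\pi$ and $\Gamma$. Suppose that for every $q$ there are such a $\sigma$ and non-random functions $U_h$ and $\varepsilon_h$ with $U_{H+1}=0$, $U_1\le\mathbf EY_1$, $\sum_h\mathbb E_\pi\varepsilon_h\le\Gamma$, and*
$$U_h(s)\ge r_h(s,a)+P_hU_{h+1}(s,a)-\varepsilon_h(s,a)\quad\text{for all }h,s,a.$$
*Then $\mathrm{SubOpt}_\pi(\hat\pi)\le\Gamma$.*

*Proof.* Taking $\mathbb E_\pi$ and summing over $h$ gives $\mathbf EV^\sigma_{M'}\ge V_M^\pi-\Gamma$. A Markov policy is a mixture of the finitely many deterministic ones, with weights that do not depend on the MDP. Since $M\in\mathcal M$, the minimax theorem gives
$$V_M^{\hat\pi}\ge\inf_{M'\in\mathcal M}V^{\hat\pi}_{M'}=\inf_q\max_\sigma\mathbb E_{M'\sim q}V^\sigma_{M'}\ge V_M^\pi-\Gamma.\qquad∎$$

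**The sampled policy.** For $\Pi^{sm}$ and $\Pi^{ra}$, we define $\sigma$ backward from stage $H$. The random function $X_h$ depends only on $M'$ and $\sigma_{h+1},\dots,\sigma_H$. Draw $T$ independent copies $g_1,\dots,g_T$ of it, independently of everything drawn so far, and let $\sigma_h$ be the rule that they define. Then $\sigma_h\in\Pi_h$, and $\sigma_h$ is independent of $X_h$.

### A.3 Exponential weights

The next lemma is a standard inequality for Gibbs posteriors (see Zhang, 2006).

**Lemma A.3.** *Let $Z^1,\dots,Z^T$ be independent copies of a bounded random vector $Z\in\mathbb R^{\mathcal A}$. Put $S=\sum_jZ^j$, $\sigma(a)\propto e^{S_a}$ and $\psi_a=\ln\mathbf Ee^{Z_a}$. Then*
$$\mathbf E\sum_a\sigma(a)\psi_a\ge\max_a\mathbf EZ_a-\frac{\ln A}T .$$

*Proof.* By Jensen's inequality,
$$\ln\sum_ae^{S_a-T\psi_a}=\ln\sum_ae^{S_a}+\ln\sum_a\sigma(a)e^{-T\psi_a}\ge\max_aS_a-T\sum_a\sigma(a)\psi_a.$$
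The left side has mean at most $\ln A$, again by Jensen's inequality. ∎

### A.4 Matched priors

Put $n=T+1$ and $\mathcal X=\{x\in[-1,1]^{\mathcal A}:x(0)=0\}$. A *profile* is a finitely supported distribution $p$ on $\mathcal X$. Define
$$v(p)=\max_a\mathbb E_p\,x(a),\qquad u(p)=\max\{\mathbb E_p\,x(a):x(a)\text{ is constant under }p\}.$$
Because of action 0, we have $0\le u\le v\le1$.

For a finitely supported signed measure $\nu$ on profiles, write
$$\langle\nu,v\rangle=\sum_p\nu(p)v(p),\qquad\nu^{(n)}=\sum_p\nu(p)\,p^{\otimes n}.$$
The norm $\|\cdot\|$ of a signed measure is the sum of the absolute values of its masses.

**Definition 4.** Two finitely supported distributions $\lambda_0,\lambda_1$ on profiles form an *$\epsilon$-matched pair* if $\|\lambda_1^{(n)}-\lambda_0^{(n)}\|\le\epsilon$. Their *gap* is $\Delta=\langle\lambda_1-\lambda_0,v\rangle$.

Any $\nu$ with total mass zero and $\|\nu\|\le2$ can be written as $\lambda_1-\lambda_0$. To do so, take its positive and negative parts, and put the missing mass on the profile concentrated at $x=0$.

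**Lemma A.4 (Cancellation).** *Let $\xi_1,\dots,\xi_B$ be independent and centered, with variances at most $\kappa$. Let $\omega$ be a signed measure on $[-\tau,\tau]$ with $\|\omega\|\le1$ that annihilates all polynomials of degree at most $R$. If $B\kappa\tau^2\le R/256$, then*
$$\mathbb E\Big|\int\prod_{j=1}^B(1+t\xi_j)\,d\omega(t)\Big|\le8^{-R}.$$
*If $R\ge B$, the left side is zero.*

*Proof.* The product equals $\sum_{k\le B}t^k\mathsf e_k(\xi)$, where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial. Only the terms with $k>R$ survive the integral. By orthogonality, $\mathbb E\,\mathsf e_k(\xi)^2\le\binom Bk\kappa^k\le(eB\kappa/k)^k$. So the $k$-th surviving term contributes at most $(eB\kappa\tau^2/k)^{k/2}\le8^{-k}$. ∎

**Lemma A.5 (Exact correction).** *For every $\nu$ there is a finitely supported signed measure $\nu'$ on profiles with $\nu'^{(n)}=\nu^{(n)}$ and $\|\nu'\|\le(2e)^n\|\nu^{(n)}\|$.*

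*Proof.* For $x\in\mathcal X^n$ and a nonempty $J\subseteq[n]$, let $p_{x,J}$ be the empirical distribution of $(x_j)_{j\in J}$. Expand the tensor powers in
$$\frac1{n!}\sum_J(-1)^{n-|J|}|J|^n\,p_{x,J}^{\otimes n}.$$
For a map $\iota:[n]\to[n]$, the point mass at $(x_{\iota(1)},\dots,x_{\iota(n)})$ receives the weight $\frac1{n!}\sum_{J\supseteq\iota([n])}(-1)^{n-|J|}$. This weight vanishes unless $\iota$ is a permutation. So the display is the symmetrization of the point mass at $x$. Its coefficients have absolute sum at most $2^nn^n/n!\le(2e)^n$.

The measure $\nu^{(n)}$ is invariant under permutations. Summing these representations with the weights $\nu^{(n)}(x)$ therefore gives $\nu'$. ∎

**Lemma A.6 (Many actions).** *Let $\epsilon\in[0,1/2]$ and $A\ge100\ell^4$.*

*(a) There is an $\epsilon$-matched pair with $\Delta\gtrsim\min\{1,\sqrt{\ln A/T}\}$.*

*(b) If $\epsilon=0$, there is also a $0$-matched pair with $\Delta\gtrsim\min\{1,\ln A/T\}$ and $\langle\lambda_1,v-u\rangle\le\Delta/4$.*

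*Proof.* **Step 1: Parameters.** Let $B=A-1$. Take $R=\ell$ if $\ell<n$, and $R=5n$ if $\ell=n$. In both cases $B\ge4R^2$. Set
$$\tau=\frac{4R^2}{B},\qquad\kappa=\frac{B}{2^{12}R^3},\qquad\chi=\min\Big\{1,\frac{\ln(1+\kappa)}n\Big\}.$$
Then $\tau\le1$ and $B\kappa\tau^2=R/256$. Since $R\le5A^{1/4}$, we have $\kappa\gtrsim A^{1/4}$, and hence $\chi\gtrsim\min\{1,\ln A/T\}$.

We choose laws $\alpha_0,\alpha_1$ on $[-1,1]$ with means $0$ and $\theta$, such that the chi-square divergence of $\alpha_1$ from $\alpha_0$ equals $\chi$.

- For (a), both laws live on $\{-1,1\}$, and $\theta=\sqrt\chi$.
- For (b), $\theta=\chi$ and $\alpha_1$ is the point mass at $\theta$. The law $\alpha_0$ has mass $\frac1{1+\theta}$ at $\theta$ and mass $\frac\theta{1+\theta}$ at $-1$.

**Step 2: Planting good actions.** For $J\subseteq\{1,\dots,B\}$, let $p_J$ be the profile whose coordinates $1,\dots,B$ are independent, with law $\alpha_1$ on $J$ and law $\alpha_0$ elsewhere. Let $\Lambda_t$ be the law of $p_J$ when each action joins $J$ independently with probability $t$. Since $v(p_J)=\theta\,1\{J\ne\emptyset\}$,
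$$\langle\Lambda_t,v\rangle=\theta\phi(t),\qquad\text{where }\phi(t)=1-(1-t)^B.$$

No polynomial $g$ of degree at most $R$ is within $1/8$ of $\phi$ on $[0,\tau]$. Otherwise $|g-\frac12|\le\frac58$ there, and (F2) gives $|g'|\le5B/16$. This contradicts
$$g(1/B)-g(0)\ge1-e^{-1}-\tfrac14>\tfrac5{16}.$$
By (F1), there is a finitely supported $\omega$ on $[0,\tau]$ with $\|\omega\|=1$ that annihilates these polynomials and has $\int\phi\,d\omega\ge1/8$. Put $\nu=\int\Lambda_t\,d\omega(t)$. It has total mass zero, $\|\nu\|\le1$ and $\langle\nu,v\rangle\ge\theta/8$.

**Step 3: Approximate matching.** A sample from $\Lambda_t^{(n)}$ is an $n\times B$ array with independent columns. Each column has law $(1-t)\alpha_0^{\otimes n}+t\alpha_1^{\otimes n}$. The density of the array with respect to $p_\emptyset^{\otimes n}$ is therefore $\prod_a(1+t\xi_a)$, where $1+\xi_a$ is the likelihood ratio of column $a$.

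Under $p_\emptyset^{\otimes n}$, the $\xi_a$ are independent and centered, with variance $(1+\chi)^n-1\le\kappa$. Lemma A.4 gives $\|\nu^{(n)}\|\le8^{-R}$. If $\ell<n$, then $8^{-R}\le\epsilon$, and (a) follows.

**Step 4: Exact matching.** Let $\ell=n$. From $B\ge4R^2$ we get $\kappa\ge2^{-10}/R$, and so $\theta\ge\chi\ge2^{-11}/(5n^2)$. Since $n\ge2$, the measure $\nu'$ of Lemma A.5 satisfies
$$\|\nu'\|\le(2e)^n8^{-5n}\le6000^{-n}\le\theta/64.$$
Now $(\nu-\nu')^{(n)}=0$, so $\nu-\nu'$ has total mass zero. Its norm is at most 2. It therefore defines a $0$-matched pair with $\Delta\ge\theta/8-\theta/64=7\theta/64$. This completes (a).

In case (b), $u=v$ on every $p_J$ and on the zero profile. All other profiles together receive $\lambda_1$-mass at most $\|\nu'\|$. Hence $\langle\lambda_1,v-u\rangle\le\theta/64\le\Delta/4$. ∎

### A.5 The second stage of the hard instances

Fix an $\epsilon$-matched pair with gap $\Delta>0$. Let
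$$N=\max\{n,\lceil512\ln A/\Delta^2\rceil\},\qquad\rho_w=\lambda_w^{(N)}\quad(w=0,1).$$
Let $\mathcal S_2\subset\mathcal X^N$ be the union of the supports of $\rho_0$ and $\rho_1$. For a state $s=(x_1,\dots,x_N)$, define
$$f_i(s,a)=\tfrac12x_i(a),\qquad\mathcal F_2=\{f_1,\dots,f_N\},\qquad\bar f=\frac1N\sum_if_i .$$
The reward at stage 2 is deterministic and equals $f_I$, for a hidden index $I$. Put $G_w=\mathbb E_{\rho_w}\max_a\bar f(s,a)$. Let $\pi^{gr}$ be the rule that plays the smallest maximizer of $\bar f(s,\cdot)$.

**Lemma A.7.**

1. *For every $i$ and every rule $\sigma$ of order $T$, $|\mathbb E_{\rho_1}f_i(s,\sigma)-\mathbb E_{\rho_0}f_i(s,\sigma)|\le\epsilon/2$.*
2. *For every $i$ and $w$, $\mathbb E_{\rho_w}f_i(s,\pi^{gr})=G_w$.*
3. *For every $w$, $\frac12\langle\lambda_w,v\rangle\le G_w\le\frac12\langle\lambda_w,v\rangle+\frac{\Delta}{32}$.*

*Proof.* The function $f_i(s,\sigma)$ is bounded by $1/2$ and depends on at most $n$ of the entries $x_j$. Any $n$ entries have joint law $\lambda_w^{(n)}$ under $\rho_w$. This gives the first claim.

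The second claim holds because $\rho_w$ and $\pi^{gr}$ are invariant under permutations of the entries.

For the third, condition on the profile. Jensen's inequality gives the lower bound. By Hoeffding's lemma, the largest of $A$ centered averages of $N$ independent variables in $[-1,1]$ has mean at most $\sqrt{2\ln A/N}\le\Delta/16$. This gives the upper bound. ∎

## Appendix B. Proof of Theorem 1

We first turn a matched pair into a family of MDPs.

**Lemma B.1.** *Let $\epsilon\in[0,1/2]$, and take an $\epsilon$-matched pair with gap $\Delta>0$. There is a family as in Theorem 1, with $|\mathcal F_2|\le N$ in place of the bound on $|\mathcal F_2|$, for which the expected sub-optimality is at least $\Delta/10$.*

*Proof.* **The instances.** There is a single initial state, and the family is indexed by $(w,I)\in\{0,1\}\times[N]$. At stage 1, action 0 pays $\Delta/4$ and leads to $\rho_0$. Every other action pays 0 and leads to $\rho_w$. The behavior policy plays action 0 at both stages. Let
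$$\mathcal F_1=\big\{g\in[-1,1]^{\mathcal A}:\ g(1)=\dots=g(A-1),\ \ |g(1)-g(0)+\Delta/4|\le\epsilon/2\big\}.$$

By Lemma A.7(1), every member of the family is closed of order $T$. Also, every $Q_2^\pi$ equals $f_I$, and every $Q_1^\pi$ agrees at action 0 with some member of $\mathcal F_1$.

**Data diversity.** In the MDP $(w,I)$, the comparator $\pi$ plays action $w$ and then follows $\pi^{gr}$. By Lemma A.7(2), $\mathbb E_\pi[f_i-f_j]=0$ for all $i,j$. For $g\in\mathcal F_1-\mathcal F_1$,
$$(\mathbb E_\pi g)^2\le(|g(0)|+\epsilon)^2\le2\,\mathbb E_\mu[g^2]+\epsilon.$$
Thus $\mathcal C(\pi;\epsilon)\le2$. The comparator's value is $G_0+\Delta/4$ if $w=0$, and $G_1$ if $w=1$.

**Sub-optimality.** Since $f_i(s,0)=0$, the law of the data does not depend on $(w,I)$. Let $z$ be the overall probability that $\hat\pi$ starts with a nonzero action. Take $I$ uniform. It is independent of everything up to and including the second action. So the learner's mean value is at most $(1-z)(G_0+\Delta/4)+zG_w$.

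If $w=0$, the mean sub-optimality is at least $z\Delta/4$. If $w=1$, Lemma A.7(3) shows that it is at least
$$(1-z)(G_1-G_0-\Delta/4)\ge(1-z)\tfrac{7}{32}\Delta.$$
The average of these two bounds is at least $7\Delta/64\ge\Delta/10$. ∎

*Proof of Theorem 1.* Apply Lemma B.1 to the pair of Lemma A.6(a). Here $N\lesssim T+\ln A$, so $\mathcal F$ is small. ∎

## Appendix C. Proof of Theorem 2

### C.1 The upper bound

For $\gamma\in(0,1]$, let $\mathrm{CE}_\gamma(Z)=-\frac1\gamma\ln\mathbf Ee^{-\gamma Z}$ be the certainty equivalent of $Z$. It is at most $\mathbf EZ$, it commutes with adding constants, and it is concave by Hölder's inequality. For $Z,Z'\in[-1,1]$, the mean value theorem gives
$$|\mathrm{CE}_\gamma(Z)-\mathrm{CE}_\gamma(Z')|\le e^2\,\mathbf E|Z-Z'|.\tag{3}$$

The key step is that a small decrease in risk aversion pays for the noise in the $T$ sampled critics. We use the formula $\gamma_h=\frac{H+h}{2H}$ also for $h=0$.

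**Lemma C.1.** *The sampled policy for $\Pi^{ra}$ satisfies, for every $h$ and $s$,*
$$\mathrm{CE}_{\gamma_{h-1}}(Y_h(s))\ge\max_a\mathrm{CE}_{\gamma_h}(X_h(s,a))-\frac{327H\ln A}{T}.$$

*Proof.* Write $\gamma=\gamma_h$, $\eta=\frac1{60H}$ and $p=\gamma_{h-1}/\gamma_h\in[\frac12,1-\frac1{2H}]$. Put $W_a=e^{-\gamma X_h(s,a)}\in[e^{-1},e]$ and $w^*=\min_a\mathbf EW_a$. Draw $\hat a\sim\sigma_h(\cdot|s)$. It is independent of $X_h$. Let $W=W_{\hat a}$ and $\bar w=\mathbf EW$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\ln\mathbf Ee^{-\eta W_a}\le-\eta\mathbf EW_a+\eta^2\operatorname{Var}W_a$. Apply Lemma A.3 with $Z_a=-\eta W_a$, and use $\operatorname{Var}W\ge\mathbf E\operatorname{Var}(W\mid\hat a)$. This gives
$$\bar w-\eta\operatorname{Var}W\le w^*+\frac{\ln A}{\eta T}.\tag{4}$$

On $(0,e]$, the second derivative of $x^p$ is at most $-p(1-p)e^{p-2}$. Taylor's theorem at $\bar w$ gives
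$$\mathbf EW^p\le\bar w^p(1-z),\qquad z=\tfrac12p(1-p)e^{p-2}\bar w^{-p}\operatorname{Var}W.$$
In particular $0\le z<1$. Moreover,
$$\bar wz\ge\tfrac12p(1-p)e^{2p-3}\operatorname{Var}W\ge\frac{\operatorname{Var}W}{8e^2H}\ge\eta\operatorname{Var}W .$$
Since $1/p\ge1$, these bounds and (4) yield
$$(\mathbf EW^p)^{1/p}\le\bar w(1-z)\le w^*+\frac{60H\ln A}{T}.$$

Apply $-\frac1\gamma\ln$ to both sides, and use $\gamma\ge\frac12$ and $w^*\ge e^{-1}$. We obtain
$$\mathrm{CE}_{\gamma_{h-1}}(X_h(s,\hat a))\ge\max_a\mathrm{CE}_{\gamma_h}(X_h(s,a))-\frac{120e\,H\ln A}{T}.$$
Finally, $Y_h(s)$ is a conditional mean of $X_h(s,\hat a)$. By Jensen's inequality, its certainty equivalent is at least as large. ∎

*Proof of Theorem 2(a).* Put $U_h(s)=\mathrm{CE}_{\gamma_{h-1}}(Y_h(s))$, so that $U_1\le\mathbf EY_1$ and $U_{H+1}=0$. Both $X_h$ and $r_h+P_hY_{h+1}$ take values in $[-1,1]$. By (1), (3) and concavity,
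$$\mathrm{CE}_{\gamma_h}(X_h(s,a))\ge r_h(s,a)+P_hU_{h+1}(s,a)-e^2\,\mathbf E|\mathcal E_h(s,a)|.$$
By Lemma C.1, the hypothesis of Lemma A.2 holds with $\varepsilon_h=327H\ln A/T+e^2\,\mathbf E|\mathcal E_h|$. The second bound in (2) finishes the proof. ∎

### C.2 The lower bound

*Proof of Theorem 2(b).* Build the second stage from the pair of Lemma A.6(b). Then $N\lesssim T^2+\ln A$.

**The instances.** The first state is uniform on $[8K]$, and all rewards at stage 1 are zero. The family is indexed by $I\in[N]$ and a map $c:[8K]\to\mathcal A$. In state $s$, action $c(s)$ leads to $\rho_1$, and every other action leads to $\rho_0$. Let $\mathcal F_1$ consist of the constants in $[-1,1]$. Then $\mathcal F$ is small, and Lemma A.7(1) gives closedness of order $T$.

**The behavior policy.** At stage 1, $\mu$ plays $c(s)$. So every $Q_1^\pi$ is constant on the support of the data. At stage 2, $\mu$ considers the actions on which all $N$ critics agree, and plays one with the largest common value. Action 0 always qualifies. In a state drawn from $p^{\otimes N}$, this earns at least $u(p)/2$. Hence
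$$V_M^\mu\ge\tfrac12\langle\lambda_1,u\rangle\ge\tfrac12\langle\lambda_1,v\rangle-\tfrac18\Delta .$$

**Sub-optimality.** Take $I$ and $c$ independent and uniform. The observed rewards are the same for every $I$, so $I$ is independent of $(c,\mathcal D)$. The data reveal $c$ on at most $K$ states, and they leave it uniform on the others. So the learner plays $c(s_1)$ with probability $z\le\frac18+\frac1A\le\frac14$.

By Lemma A.7(3), the learner's mean value is at most
$$zG_1+(1-z)G_0\le\tfrac12\langle\lambda_1,v\rangle-\tfrac38\Delta+\tfrac1{32}\Delta.$$
The mean sub-optimality is therefore at least $7\Delta/32$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The lower bound

*Proof of Theorem 3(a).* Let $p_t$ be the profile under which $x(1)\in\{-1,1\}$ has mean $t$. Then $v(p_t)=\max\{t,0\}=(t+|t|)/2$. Take $R=\ell$ and $\tau=\frac1{16}\sqrt{R/n}$.

By (F1) and (F4), there is a finitely supported $\omega$ on $[-\tau,\tau]$ with $\|\omega\|=1$ that annihilates the polynomials of degree at most $R$ and satisfies
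$$\int v(p_t)\,d\omega(t)\gtrsim\frac\tau R\gtrsim\frac1{\sqrt{T\ell}}.$$
Let $\nu$ be the image of $\omega$ under $t\mapsto p_t$.

The density of $p_t^{\otimes n}$ with respect to $p_0^{\otimes n}$ is $\prod_{j\le n}(1+t\,x_j(1))$. Apply Lemma A.4 with $B=n$ and $\kappa=1$. If $\ell=n$, then $\nu^{(n)}=0$. Otherwise $\|\nu^{(n)}\|\le8^{-\ell}\le\epsilon$. So $\nu$ defines an $\epsilon$-matched pair, and Lemma B.1 applies with $N\lesssim T^2$. ∎

### D.2 The upper bound

We need a polynomial that acts almost greedily and has a bounded unbiased estimator.

**Lemma D.1.** *For $1\le m\le T$, there is a multi-affine polynomial $\Phi$ in $T$ variables with $|\Phi-\frac12|\le2e^{8m^2/T}$ on $[-1,1]^T$, such that $\varphi(t)=\Phi(t,\dots,t)$ satisfies*
$$0\le\varphi(t)\le1\quad\text{and}\quad\max\{t,0\}-t\varphi(t)\lesssim1/m\qquad\text{for }|t|\le1.$$

*Proof.* **The diagonal.** Let $\xi$ have the density given by (F5). The function $\vartheta\mapsto\Pr[\cos(\vartheta+\xi)>0]$ is an even trigonometric polynomial of degree at most $m$. It therefore equals $\varphi(2\cos\vartheta)$ for a polynomial $\varphi$ of degree at most $m$, and $0\le\varphi\le1$ on $[-2,2]$.

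Put $t=2\cos\vartheta$ and $t'=2\cos(\vartheta+\xi)$. Then $\max\{t,0\}-t\varphi(t)$ is $|t|$ times the probability that exactly one of $t$ and $t'$ is positive. On that event $|t|\le|t-t'|\le2|\xi|$. So this quantity is at most $2\,\mathbb E|\xi|\lesssim1/m$.

**The extension.** Let $\Phi$ be the unique symmetric multi-affine polynomial with diagonal $\varphi$. By uniqueness, for every $t$,
$$\Phi(x)=\sum_{k=0}^m\frac{\varphi^{(k)}(t)}{k!}\cdot\frac{\mathsf e_k(y)}{\binom Tk},\qquad\text{where }y_j=x_j-t.$$
Given $x\in[-1,1]^T$, take $t$ to be the mean of its entries. Applying (F3) to $\varphi(t+\cdot)$ gives $|\varphi^{(k)}(t)|\le m^k$.

We have $\sum_jy_j=0$ and $\sum_jy_j^2\le T$. So for complex $z$,
$$\Big|\prod_j(1+zy_j)\Big|^2=\prod_j\big(1+2y_j\operatorname{Re}z+|z|^2y_j^2\big)\le e^{T|z|^2}.$$
For $k\ge1$, Cauchy's estimate on the circle $|z|^2=k/T$ gives $|\mathsf e_k(y)|\le(eT/k)^{k/2}$. Now use $\binom Tk\ge(T/k)^k$, then $k^k\le e^kk!$, and finally the Cauchy–Schwarz inequality with weights $2^{-k}$:
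$$|\Phi(x)|\le\sum_{k\ge0}\frac{(em/\sqrt T)^k}{\sqrt{k!}}\le\sqrt2\,e^{e^2m^2/T}.$$
Since $e^2<8$ and $\sqrt2+\frac12<2$, the claim follows. ∎

*Proof of Theorem 3(b).* Fix $q$, and let $M'\sim q$. The random function $X_2\in\mathcal F_2$ is the stage-2 reward of $M'$. Put $t(s)=\mathbf E\,\partial X_2(s)$, and define the non-random rule $\sigma_2(1|s)=\varphi(t(s))$. By Lemma D.1, for a universal constant $c$,
$$\mathbf EY_2(s)=\mathbf EX_2(s,0)+2t(s)\varphi(t(s))\ge\max_a\mathbf EX_2(s,a)-c/m .$$
Let $\sigma_1$ be greedy for $\mathbf EX_1$.

The rule $\sigma_2$ need not have order $T$, but it is an affine combination of rules in $\Pi^{poly}$. Indeed, let $\sigma_g$ be the polynomial rule of $T$ independent copies of $X_2$. Because $\Phi$ is multi-affine,
$$\sigma_2=2L\,\mathbb E_g[\sigma_g]-(2L-1)\,\sigma_{\rm unif}.$$
The error $\mathcal E_1$ in (1) is affine in the rule. Applying (2) to each rule in the combination gives $|\mathbb E_\pi\mathcal E_1|\le(4L-1)\zeta_{stat}(\pi;\epsilon)$. Also $|\mathbb E_\pi\mathcal E_2|\le\zeta_{stat}(\pi;\epsilon)$.

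Now apply Lemma A.2 with $U_h=\mathbf EY_h$, $\varepsilon_1=-\mathbf E\mathcal E_1$ and $\varepsilon_2=c/m-\mathbf E\mathcal E_2$. It gives $\mathrm{SubOpt}_\pi(\hat\pi)\le c/m+4L\,\zeta_{stat}(\pi;\epsilon)$. ∎

## Appendix E. Proof of Proposition 1

Use the sampled policy for $\Pi^{sm}$. Apply Lemma A.3 with $Z=\eta X_h(s,\cdot)$. Hoeffding's lemma gives $\psi_a\le\eta\,\mathbf EX_h(s,a)+\eta^2/2$. Since $\sigma_h$ is independent of $X_h$,
$$\mathbf EY_h(s)\ge\max_a\mathbf EX_h(s,a)-\frac\eta2-\frac{\ln A}{\eta T}=\max_a\mathbf EX_h(s,a)-\sqrt{\frac{2\ln A}{T}} .$$
By (1), Lemma A.2 applies with $U_h=\mathbf EY_h$ and $\varepsilon_h=\sqrt{2\ln A/T}-\mathbf E\mathcal E_h$. The first bound in (2) finishes the proof. ∎

## Appendix F. Support lemmas

We use five classical results on polynomial approximation; see DeVore and Lorentz (1993) and Rivlin (1990). For a continuous function $\phi$ on a compact interval, let $E_R(\phi)$ be its uniform distance from the polynomials of degree at most $R$.

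**(F1) Duality.** There is a finitely supported signed measure $\omega$ on the interval, with $\|\omega\|=1$, that annihilates these polynomials and satisfies $\int\phi\,d\omega=E_R(\phi)$.

**(F2) A. Markov's inequality.** On an interval of length $\tau$, a polynomial $g$ of degree at most $R$ satisfies $\|g'\|_\infty\le(2R^2/\tau)\|g\|_\infty$.

**(F3) V. Markov's coefficient inequality.** If a polynomial $g$ has degree at most $m$ and $|g|\le1$ on $[-1,1]$, then $|g^{(k)}(0)|\le m^k$ for all $k\ge0$.

**(F4) Bernstein's theorem.** On $[-1,1]$, we have $E_R(|t|)\gtrsim1/R$ for all $R\ge1$.

**(F5) Jackson's kernel.** For every $m\ge1$, some even trigonometric polynomial of degree at most $m$ is a probability density on $[-\pi,\pi]$ whose first absolute moment is $\lesssim1/m$.
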